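# High-Dimensional Covolatility Estimation by Hedging Common Microstructure Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the minimax Frobenius-norm rate for estimating a $p\times p$ integrated covolatility matrix from $n$ synchronous, equally spaced returns, when prices and microstructure noise both have a bounded number of latent factors. Prices are continuous martingales whose factor and idiosyncratic volatilities are bounded above and below. The noise is i.i.d., independent of prices, and has eight moments. The numbers $p$ and $n$ may diverge at any relative speed. If the two loading spaces are separated by a fixed angle, the price factors are pervasive, and the idiosyncratic noise variance is $O(1/n)$, then the rate $pn^{-1/4}$ of Bollerslev, Meddahi, and Nyawa (2019) improves to $pn^{-1/2}+p^{3/4}n^{-1/4}$, even with common noise of order one. For $p\ge n$ this is the noise-free rate. With idiosyncratic noise of order one, $pn^{-1/4}$ is optimal. For strict factor models with bounded loadings and pervasive price factors, we also find the minimax rate for the inverse. It is never worse than $p^{1/2}n^{-1/4}$, compared with their $p^2n^{-1/4}$.

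*Keywords:* Integrated covolatility; precision matrix; common microstructure noise; pre-averaging; minimax rates.

*JEL Classification:* C13, C38, C58.

## 1 Introduction

This paper asks how accurately a large covolatility matrix can be estimated when part of the microstructure noise is shared across assets. Shared noise can be confined to a few portfolios, and those portfolios can be hedged against systematic risk. Only they need heavy smoothing. We build an estimator on this idea and prove that its rate is optimal.

Let $X^*$ be a $p$-dimensional frictionless log-price process on $[0,1]$. The target is its quadratic covariation $\Sigma=[X^*]_1$. In the model of Bollerslev, Meddahi, and Nyawa (2019) (henceforth BMN), the observations $X_0,\dots,X_n$ satisfy

$$dX_t^*=b\,dF_t+dE_t,\qquad X_j=X^*_{j/n}+u_j,\qquad u_j=cg_j+\eta_j. \tag{1}$$

Here $F$ and $g$ are the factors of prices and noise, and $E$ and $\eta$ are idiosyncratic. BMN combine principal components with the pre-averaging methods of Jacod et al. (2009) and Christensen, Kinnebrock, and Podolskij (2010). Their Theorems 3.1 and 3.2 give Frobenius errors $O_p(pn^{-1/4})$ for $\Sigma$ and $O_p(p^2n^{-1/4})$ for $\Sigma^{-1}$.

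A second approach adapts the POET estimator of Fan, Liao, and Mincheva (2013) to noisy prices; see Fan and Kim (2018), Dai, Lu, and Xiu (2019), and Shin, Kim, and Fan (2023). For a strict factor model, the sharpest of these bounds are of order $\sqrt{\log p}\,n^{-1/4}+p^{-1}$, entrywise for $\Sigma$ and in spectral norm for $\Sigma^{-1}$. That literature covers asynchronous trading and heavier tails than we do, but its rates do not benefit from a factor structure in the noise. Li, Chen, and Linton (2026) use both factor structures, with the aim of recovering the factors and common components.

Optimality has been studied in other settings. Gloter and Jacod (2001) find the dependence on the noise level for one asset, and Tao, Wang, and Zhou (2013) treat large sparse matrices. Bibinger et al. (2014) show that matrix weights across frequencies reduce the asymptotic variance, in fixed dimension and with noise independent across assets. Their work is the closest precedent for smoothing different portfolios differently.

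We show that three quantities govern the problem: the size $\omega$ of the idiosyncratic noise, the size $\gamma$ of the common noise, and the strength $s$ that the price factors retain after the noise loadings are projected out. Define

$$\frac1m=\frac1n+\frac{\omega}{\sqrt n},\qquad \rho^2=\min\Big\{1,\ \frac1s+\frac{p}{ms^2}\Big\},$$

with $\rho=1$ when $s=0$, and

$$R_1=p\Big(\frac1m+\frac{\gamma\rho}{\sqrt n}\Big)^{1/2},\qquad R_2=\Big(\frac pm+\frac{\gamma}{\sqrt n}\Big)^{1/2}. \tag{2}$$

Under the volatility and noise conditions of Assumptions 1–2 below, $R_1$ is the minimax rate for $\Sigma$. With the strict factor conditions of Assumption 3 added, $R_2$ is the minimax rate for $\Sigma^{-1}$. The bounds match without logarithmic factors for all $\omega,\gamma\in[0,1]$ and $s\in[0,p]$.

Section 2 gives the model and the estimators. Section 3 states the results and compares them with earlier rates, and Section 4 concludes. All proofs are in the Appendix.

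## 2 Theoretical setup

### 2.1 The model

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms, and $P_A$ for the orthogonal projection onto the column space of $A$.

Fix an integer $d\ge2$ and a constant $\kappa\ge16$. In (1), $b$ and $c$ are nonrandom matrices of sizes $p\times K$ and $p\times K'$, with $K+K'\le d$. The parameters $\omega,\gamma\in[0,1]$ and $s\in[0,p]$ may depend on $n$ and $p$.

**Assumption 1** *$F$ and $E$ are continuous martingales in a filtration $(\mathcal F_t)$, with absolutely continuous covariations and $[F,E]=0$. Moreover:*

- *the eigenvalues of $d[F]_t/dt$ and $d[E]_t/dt$ lie in $[1/\kappa,\kappa]$;*
- *$\|b\|_F^2\le\kappa p$.*

**Assumption 2** *The pairs $(g_j,\eta_j)$ are i.i.d., centered, and independent of $\mathcal F_1$. The vector $g_j$ and the $p$ coordinates of $\eta_j$ are mutually independent. Moreover:*

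- *$\operatorname{Cov}(g_j)=I$, $\mathbb E|g_j|^8\le\kappa^8$, and $\|c\|_F^2\le p\gamma^2$;*
- *each coordinate of $\eta_j$ has $L^8$ norm at most $\kappa\omega$;*
- *$b'(I-P_c)b\succeq sI$.*

The last condition is empty for $s=0$. It holds with $s\asymp p$ when the price factors are pervasive and the smallest angle between the loading spaces is bounded away from zero.

The next assumption is needed only for the inverse.

**Assumption 3** *The matrix $d[E]_t/dt$ is diagonal, $b'b\succeq(p/\kappa)I$, and the rows of $b$ and $c$ satisfy $|b_i|^2\le\kappa$ and $|c_i|\le\kappa\gamma$.*

As in BMN's benchmark model, there is no drift, there are no jumps, and sampling is synchronous. The uniform bounds, the eighth moments and the independence of noise from prices go beyond the conditions they list. On the other hand, Assumptions 1–2 allow weak factors and correlated idiosyncratic returns. Volatility may exhibit leverage and needs no path regularity.

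### 2.2 Estimation methodology

Suppose for a moment that $b$ and $c$ are known and $s>0$. With $Q_c=I-P_c$, the matrix

$$M=P_c\{I-b(b'Q_cb)^{-1}b'Q_c\}$$

satisfies $Mc=c$ and $Mb=0$. Thus $(I-M)X$ contains no common noise and can be handled with a short pre-averaging window. The remainder $MX$ needs a long window, but it carries no systematic risk, so the long window costs little. The task is to learn such a hedge without losing this gain.

Choose integer windows $1\le k_0\le k_1$ with

$$k_0\asymp1+\omega\sqrt n,\qquad k_1\asymp1+(\omega+\gamma)\sqrt n. \tag{3}$$

Section 3.3 gives a data-driven choice. For $k\ge1$, put

$$\theta_k=\frac{6n}{2k^2+1},\qquad y_j^k=\sqrt{\frac{\theta_k}{2k}}\sum_{v=0}^{k-1}(X_{j+k+v}-X_{j+v}).$$

We call $y_j^k$ a $k$-return. It uses the indices $j,\dots,j+2k-1$, and $k$-returns are called disjoint if they share no index.

Let $\bar l$ be the largest integer with $4^{\bar l}\le n/k_0$, and let $a_l=\lfloor n2^{-l}\rfloor$. For $1\le l\le\bar l$, define the block and its length by

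$$\mathcal I_l=\{a_l,\dots,a_{l-1}-1\},\qquad h_l=(a_{l-1}-a_l)/n\asymp2^{-l}.$$

Write $\Sigma_l=L_l+D_l$ for the covariation over $[a_l/n,a_{l-1}/n]$, split into its factor and idiosyncratic parts. Likewise write $\Sigma=L+D$.

With $r_j=X_j-X_{j-1}$, let $\hat\Psi_l$ be the average of $-(r_jr_{j+1}'+r_{j+1}r_j')/2$ over those $j$ with $j\pm1\in\mathcal I_l$. The pre-averaging estimator on the block is

$$S_{k,l}=\frac1n\sum_j\big(y_j^ky_j^{k\prime}-\theta_k\hat\Psi_l\big).$$

The sum runs over all $k$-returns whose indices lie in $\mathcal I_l$, and an empty sum is zero.

#### 2.2.1 Estimation of the joint loading space

This step uses only observations that precede the block. Set $N_l=\lfloor a_l/(4k_0)\rfloor\asymp mh_l$. Take the first $2N_l$ consecutive disjoint $k_0$-returns of the day. Place the first $N_l$ in the columns of $Y_1$ and the others in those of $Y_2$.

Let $U_l$ contain the $d$ leading left singular vectors of $P_{Y_1}Y_2$, omitting any with singular value zero.

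#### 2.2.2 Estimation of the hedge

This step uses $\mathcal I_1$, the second half of the day. Let $Y_3$ contain its $N_*=\lfloor|\mathcal I_1|/(2k_0)\rfloor$ consecutive disjoint $k_0$-returns. Let $Z$ contain its first $d$ consecutive disjoint $\lfloor n/(4d)\rfloor$-returns. Define

$$\hat\tau(M)=\frac{\|MZ\|_F}{\sqrt p},\qquad \hat\nu(M)=\frac{\|(I-M)Y_3\|_F^2}{pN_*}.$$

The first quantity measures the price risk left in $MX$. The second penalizes noise left in $(I-M)X$. Let $\hat M_l$ be the minimum-norm solution of the convex problem

$$\min_{M=HU_l'}\ \big\{k_1\hat\tau(M)+k_0\hat\nu(M)^2\big\}, \tag{4}$$

where the matrix $H$ is unrestricted.

#### 2.2.3 Estimation of $\Sigma$

Put $\hat\zeta_l=k_0+k_1\hat\tau(\hat M_l)$. The long window is $k_l^*=2^jk_1$, where $j\ge0$ is the smallest integer with $2^j\hat\zeta_l\ge k_1$. Define

$$\hat\Sigma_l=S_{k_l^*,l}+(I-\hat M_l)(S_{k_0,l}-S_{k_l^*,l})(I-\hat M_l)',\qquad \hat\Sigma=\sum_{l=1}^{\bar l}\hat\Sigma_l. \tag{5}$$

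The construction does not use $s$, $\kappa$, $K$ or $K'$. Negative eigenvalues of $\hat\Sigma$ can be set to zero without increasing its Frobenius error.

#### 2.2.4 Estimation of the idiosyncratic variances

The remaining steps serve the inverse and use $\kappa$. Let $\mathcal L$ be the compact set of matrices $\beta\beta'$ such that $\beta$ has $p$ rows and between one and $d$ columns, each row has norm at most $\kappa$, and $\beta'\beta\succeq p\kappa^{-2}I$. Under Assumptions 1 and 3, $L\in\mathcal L$ and $L_l\in h_l\mathcal L$.

Let $\tilde L_l\in h_l\mathcal L$ be a least-squares fit to the off-diagonal entries of $S_{k_1,l}$. Unlike (4), this fit is not a convex problem. Let $W$ be an orthonormal basis of the range of $\tilde L_2$, and set

$$\tilde D_1=\operatorname{diag}(S_{k_1,1}-\tilde L_1),\qquad \hat B=p^{-1/2}(S_{k_1,1}-\tilde D_1)W,\qquad \hat L_l=P_{\hat B}\tilde L_lP_{\hat B}.$$

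Write $Q=I-P_{U_l}$, and let $e_i$ be the coordinate vectors. The diagonal matrix $\hat D_l$ is defined as follows.

- If $p>N_l$, its entries are those of $\operatorname{diag}(QS_{k_0,l}Q)$, truncated to $[0,\kappa h_l]$.
- If $p\le N_l$, let $J=\{i:(P_{U_l})_{ii}>1/4\}$. Put $(t_i,k(i))=(e_i,k_1)$ for $i\in J$ and $(t_i,k(i))=(Qe_i,k_0)$ otherwise. Then $\hat D_l$ solves the nonsingular linear system

$$t_i'\hat D_lt_i=t_i'(S_{k(i),l}-\hat L_l)t_i,\qquad i=1,\dots,p. \tag{6}$$

Separating a diagonal matrix from a low-rank one with small leverage scores, including by systems of this type, is an established idea; see Saunderson et al. (2012) and Zhang, Cai, and Wu (2022).

#### 2.2.5 Assembling a positive definite estimator

Let $\check D$ be $\sum_l\hat D_l$ with its diagonal entries truncated to $[1/\kappa,\kappa]$. Let $\check L\in\mathcal L$ be a least-squares fit to the off-diagonal entries of $\hat\Sigma$. The final estimator is $\check\Sigma=\check L+\check D$.

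## 3 Comparing the estimators

### 3.1 Convergence rates

Throughout, $n,p\to\infty$ at any relative speed. Upper bounds are uniform over the models that satisfy the stated assumptions. Constants depend only on $d$, $\kappa$ and the constants in (3).

Call a family of nonnegative random variables $\xi$ *tame* if $\mathbb P(\xi>x)\le Cx^{-\alpha}$ for all $x\ge1$, with such constants $C,\alpha>0$. We first bound the error on each block.

**Lemma 3.1** *There are tame variables $\xi_l$ such that, with probability tending to one, the following hold for all $l\le\bar l$:*

- *under Assumptions 1–2, $\|\hat\Sigma_l-\Sigma_l\|_F\le\xi_lh_l^{1/4}R_1$;*
- *under Assumptions 1–3, $\|\hat D_l-D_l\|_F\le\xi_lh_l^{1/2}R_2$.*

Proof: See Appendices A.1–A.4.

These bounds decay geometrically in $l$, so summing them costs no logarithm. For the lower bounds, let $\mathcal P$ be the class of models that satisfy Assumptions 1–3 and have constant volatility and Gaussian noise.

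**Theorem 3.1** *Under Assumptions 1–2,*

$$\|\hat\Sigma-\Sigma\|_F=O_p(R_1),\qquad R_1\asymp pn^{-1/2}+p(\omega+\gamma\rho)^{1/2}n^{-1/4}.$$

*Conversely, there is a constant $a>0$ such that*

$$\liminf\ \inf_T\ \sup_{\mathbb P\in\mathcal P}\ \mathbb P\big(\|T-\Sigma\|_F\ge aR_1\big)\ge1/4,$$

*where the infimum is over all estimators.*

Proof: See Appendices A.3 and A.5.

**Theorem 3.2** *Under Assumptions 1–3, $\|\check\Sigma-\Sigma\|_F=O_p(R_1)$ and*

$$\|\check\Sigma^{-1}-\Sigma^{-1}\|_F=O_p(R_2),\qquad R_2\asymp p^{1/2}n^{-1/2}+(p\omega+\gamma)^{1/2}n^{-1/4}.$$

*Conversely, there is a constant $a>0$ such that*

$$\liminf\ \inf_T\ \sup_{\mathbb P\in\mathcal P}\ \mathbb P\big(\|T-\Sigma^{-1}\|_F\ge aR_2\big)\ge1/4.$$

Proof: See Appendices A.4 and A.5.

### 3.2 Comparison with earlier rates

Table 1 takes $\gamma\asymp1$, so that the total noise need not vanish. The POET row converts the bounds quoted in the introduction to the Frobenius norm.

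**Table 1.** Frobenius error bounds with common noise of order one.

| | $\Sigma$ | $\Sigma^{-1}$ |
|---|---|---|
| BMN | $pn^{-1/4}$ | $p^2n^{-1/4}$ |
| POET | $p\sqrt{\log p}\,n^{-1/4}+1$ | $\sqrt{p\log p}\,n^{-1/4}+p^{-1/2}$ |
| Minimax, $\omega\asymp1$ | $pn^{-1/4}$ | $p^{1/2}n^{-1/4}$ |
| Minimax, $\omega^2\lesssim1/n$, $s=0$ | $pn^{-1/4}$ | $p^{1/2}n^{-1/2}+n^{-1/4}$ |
| Minimax, $\omega^2\lesssim1/n$, $s\asymp p$ | $pn^{-1/2}+p^{3/4}n^{-1/4}$ | $p^{1/2}n^{-1/2}+n^{-1/4}$ |

The last row has the noise and loading orders of BMN's own simulation design. There the idiosyncratic share of the noise variance is $n^{-1.1}$, and the two sets of loadings are drawn independently. In this regime the bound for $\Sigma$ improves by the factor $\min(p,n)^{1/4}$.

Still for $\gamma\asymp1$, Theorem 3.1 gives two thresholds.

- The minimax rate is $o(pn^{-1/4})$ if and only if $\omega\to0$ and $s/(1+\sqrt{p/m})\to\infty$.
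- The noise-free rate $pn^{-1/2}$ is attainable if and only if $\omega^2\lesssim1/n$ and $s\gtrsim\max(n,\sqrt p)$.

The scale $\sqrt{p/m}$ is the familiar threshold for recovering a principal component from $m$ observations (Paul, 2007). Below it, the portfolio needed for the hedge cannot be learned.

For the inverse, separation does not affect the minimax rate. Common noise enters $R_2$ as the noise of a single asset would. The lower bound for that term uses a noise factor concentrated on one asset, which the assumptions allow.

### 3.3 Data-driven windows

Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $\sum_{j=1}^nr_jr_j'$. Let $\hat k_0$ and $\hat k_1$ be the smallest elements of $\{1,2,4,\dots\}$ with

$$p\hat k_0^2\ge\sum_{i>d}\lambda_i,\qquad p\hat k_1^2\ge\sum_{i\ge1}\lambda_i.$$

**Proposition 3.1** *Suppose also that $\|c\|_F^2\ge p\gamma^2/\kappa$ and $\mathbb E|\eta_j|^2\ge p\omega^2/\kappa$. Then the upper bounds in Theorems 3.1 and 3.2 remain valid with $(\hat k_0,\hat k_1)$ in place of $(k_0,k_1)$.*

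Proof: See Appendix A.6.

## 4 Conclusion

Under Assumptions 1–2, hedging reduces the effective size of the common noise from $\gamma$ to $\gamma\rho$, and no estimator achieves a better rate. Under Assumptions 1–3, one positive definite estimator is minimax for both the covolatility matrix and its inverse. The results are asymptotic. We have not studied finite-sample performance, asynchronous trading, jumps or serially dependent noise.

## Appendix

### A.1 Conventions and moment bounds

The symbol $\xi$ denotes a tame variable that may change at each occurrence. It may depend on the block, but not on the vectors or matrices over which an inequality is asserted. Sums, products and fixed positive powers of tame variables are tame. A union bound over the events $\{\xi_l>x2^{l/8}\}$ shows that

$$\sum_l2^{-l/4}\xi_l=O_p(1). \tag{7}$$

In three places we discard events whose total probability, over all blocks, tends to zero. Inequalities involving $\xi$ are asserted on what remains. When the block is fixed, we write $h,N,U,\hat M$ without the index $l$.

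Let $\mathcal G_j=\mathcal F_{j/n}\vee\sigma(u_v:v<j)$, so that $U_l$ is $\mathcal G_{a_l}$-measurable. Put $\Psi=\operatorname{Cov}(u_j)$ and

$$\bar\Sigma=bb'+I,\qquad \bar\Psi=cc'+\frac{k_0^2}nI,\qquad C_k=\bar\Sigma+\theta_k\bar\Psi,\qquad |x|_k^2=x'C_kx.$$

Also put $\tilde c=\theta_{k_0}^{1/2}c$ and $\Lambda=[b,\tilde c]$. Comparisons of symmetric matrices are in the positive semidefinite order. The assumptions and $\theta_k\asymp n/k^2$ give

$$\frac{d[X^*]_t}{dt}\asymp\bar\Sigma,\qquad \Psi\lesssim\bar\Psi\lesssim\frac{k_0^2}nC_{k_0},\qquad C_{k_0}\asymp\Lambda\Lambda'+I,$$

$$\operatorname{tr}\bar\Psi\lesssim\frac{pk_1^2}n,\qquad \operatorname{tr}C_k\lesssim p\ \ (k\ge k_1),\qquad k_1^2\lesssim n. \tag{8}$$

In terms of the windows, $R_1^2\asymp p^2(k_0+\rho k_1)/n$ and $R_2^2\asymp(pk_0+k_1)/n$.

**Lemma A.1** *Let $\mathcal E_{k,l}=S_{k,l}-\Sigma_l$. For every $k\ge1$ and all $\mathcal G_{a_l}$-measurable vectors $x,z$,*

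$$\mathbb E\big[|x'\mathcal E_{k,l}z|^4\mid\mathcal G_{a_l}\big]^{1/4}\lesssim\sqrt{hk/n}\,|x|_k|z|_k.$$

*Proof.* The signal in $y_j^k$ is $\int w_j\,dX^*$. Here $w_j$ equals $\sqrt{\theta_k/(2k)}\min(v,2k-v)$ on the $v$th sampling interval after $j/n$, for $1\le v<2k$, and vanishes elsewhere. Direct summation gives $\int w_j^2=1$. The noise in $y_j^k$ has covariance $\theta_k\Psi$. By the Burkholder–Davis–Gundy inequalities, the $L^8$ norm of $x'y_j^k$ given $\mathcal G_j$ is $O(|x|_k)$.

The matrix $y_j^ky_j^{k\prime}-\int w_j^2\,d[X^*]-\theta_k\Psi$ is $\mathcal G_{j+2k}$-measurable and has mean zero given $\mathcal G_j$. Split the sum over $j$ into residue classes modulo $2k$ and apply Burkholder's inequality to each. The contribution to the $L^4$ norm is at most a constant times $n^{-1}\sqrt{k\cdot nh}\,|x|_k|z|_k$.

The function $n^{-1}\sum_jw_j^2$ takes values in $[0,1]$. It equals one on the time interval of the block, except within $2k/n$ of the ends. The resulting edge error is $O(\min(h,k/n)|x|_k|z|_k)$. This also covers an empty sum.

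Finally, $\mathbb E[r_jr_{j+1}'\mid\mathcal G_{j-1}]=-\Psi$, and the conditional $L^8$ norm of $x'r_j$ is $O(\theta_k^{-1/2}|x|_k)$. Splitting modulo three shows that $\theta_kx'(\hat\Psi_l-\Psi)z$ has conditional $L^4$ norm $O((nh)^{-1/2}|x|_k|z|_k)$. It enters $S_{k,l}$ with weight at most $h$. ∎

The hedge is estimated from data that overlap or follow the block. The next lemma handles this dependence.

**Lemma A.2** *Let $V\succ0$ be nonrandom, and let $U$ be $\mathcal G$-measurable with at most $d<p$ columns. Suppose that a random matrix $\mathcal E$ satisfies*

$$\mathbb E[(x'\mathcal Ez)^2\mid\mathcal G]\le\epsilon^2(x'Vx)(z'Vz)$$

*for all $\mathcal G$-measurable $x,z$. Then there is $\xi$ with $\mathbb E\xi^2\lesssim1$ such that, simultaneously for all $A_1,A_2$ of the form $\alpha I+HU'$,*

$$\|A_1\mathcal EA_2'\|_F+|\operatorname{tr}(A_1\mathcal EA_2')|\le\xi\epsilon\,\|A_1V^{1/2}\|_F\|A_2V^{1/2}\|_F.$$

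*Proof.* Let $\Pi=P_{V^{1/2}U}$, and let $O$ be $V^{1/2}(I-\Pi)$ scaled to have Frobenius norm one. Each such $A$ satisfies

$$AV^{1/2}=G\Pi+\beta O,\qquad \|G\|_F^2+\beta^2=\|AV^{1/2}\|_F^2,$$

with $G=AV^{1/2}\Pi$ and a scalar $\beta$. Put $\mathcal E_0=V^{-1/2}\mathcal EV^{-1/2}$. Expanding the products proves the inequality with

$$\xi\epsilon=2\sum_{O_1,O_2\in\{\Pi,O\}}\|O_1\mathcal E_0O_2'\|_F+|\operatorname{tr}(O\mathcal E_0O')|.$$

Each Frobenius norm here has conditional second moment at most $\epsilon^2\|O_1\|_F^2\|O_2\|_F^2\le d^2\epsilon^2$. By Minkowski's inequality over the rows of $O$, the trace has conditional $L^2$ norm at most $\epsilon$. ∎

### A.2 Existence of a good hedge

Define

$$\tau(M)=\frac{\|M\bar\Sigma^{1/2}\|_F}{\sqrt p},\qquad \nu(M)=\frac{\|(I-M)C_{k_0}^{1/2}\|_F^2}p,$$

$$\lambda=\frac pN,\qquad \rho_l^2=\min\Big\{1,\frac1s+\frac\lambda{s^2}\Big\}\lesssim\frac{\rho^2}h.$$

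**Lemma A.3** *We have $\|(I-P_U)\Lambda\|_F^2\le\xi(1+\lambda)$. Moreover, there is a matrix $M^\circ$ of the form $HU'$ with $\tau(M^\circ)\le\xi\rho_l$ and $\nu(M^\circ)\le\xi$.*

*Proof. Step 1: the two samples.* For $v=1,2$, write $Y_v=\Lambda\Phi_v'+\Xi_v$. The rows of $\Phi_v$ hold the pre-averaged price factors and the standardized pre-averaged noise factors. The matrix $\Xi_v$ holds the idiosyncratic parts.

Given the past, each row of $\Phi_v$ has covariance at least $I/\kappa$ and bounded fourth moment. Chebyshev's inequality gives $\Phi_v'\Phi_v\succeq NI/(2\kappa)$ outside an event of probability $O(1/N)$. Since $\sum_l1/N_l\lesssim m^{-1/2}\to0$, we discard these events.

Each row of $\Phi_1$ is conditionally uncorrelated with the corresponding column of $\Xi_1$. Hence $\mathbb E|x'\Xi_1\Phi_1|^2\lesssim N|x|^2$ for nonrandom $x$. The matrix $\Delta=\Xi_1\Phi_1(\Phi_1'\Phi_1)^{-1}$ therefore satisfies

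$$\|\Delta\|_F\le\xi\sqrt\lambda,\qquad \|P_\Lambda\Delta\|\le\xi. \tag{9}$$

The columns of $\Lambda+\Delta=Y_1\Phi_1(\Phi_1'\Phi_1)^{-1}$ lie in the range of $Y_1$.

We claim that $\|P_{Y_1}\Xi_2\|\le\xi\sqrt N$. Condition on $\mathcal G_{2k_0N}$, which fixes the range of $Y_1$, a space of dimension at most $N$. Any bilinear form of the martingale part of $\Xi_2$ in unit vectors is a stochastic integral with quadratic variation at most $\kappa$. Its tail is bounded by $2e^{-t^2/(2\kappa)}$. Two $1/4$-nets, each of size at most $9^N$, give the claim for this part.

The noise part of $\Xi_2$ has independent centered entries with bounded eighth moments, and is independent of the conditioning. We apply Theorem 1.1 of Vershynin (2011): if $A$ has $n_1$ columns and independent centered entries with $(4+\epsilon)$th moments at most one, where $0<\epsilon<1$, and $B$ is nonrandom with $n_2$ rows and $\|B\|\le1$, then

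$$\mathbb E\|BA\|\le C(\epsilon)(\sqrt{n_1}+\sqrt{n_2}).$$

Taking the rows of $B$ to be an orthonormal basis of the range of $Y_1$ proves the claim.

Since $\Lambda$ has rank at most $d$, the definition of $U$ gives $\|(P_{Y_1}-P_U)Y_2\|\le\|P_{Y_1}\Xi_2\|$. It follows that $\|(P_{Y_1}-P_U)\Lambda\Phi_2'\|\le2\|P_{Y_1}\Xi_2\|$, and so

$$\|(P_{Y_1}-P_U)\Lambda\|\le\xi. \tag{10}$$

As $(I-P_{Y_1})\Lambda=-(I-P_{Y_1})\Delta$, the first assertion follows from (9) and (10).

*Step 2: the signal retained by $U$.* Let $\Gamma=\Lambda'\Lambda$. For $x\in\mathbb R^{K+K'}$, define

$$z=(\Gamma+\lambda I)^{-1}\Gamma x,\qquad q^2=z'\Gamma x=|\Lambda z|^2+\lambda|z|^2,\qquad q\ge0.$$

Then $|z|\le|x|$ and $\sqrt\lambda|z|\le q$. Also

$$|\Lambda x|^2=q^2+\lambda x'z\le q^2+\min\{\sqrt\lambda\,q|x|,\ \lambda|x|^2\}. \tag{11}$$

In particular, $|z||\Lambda x|\le|z|(q+\sqrt\lambda|x|)\le2q|x|$.

The vector $v=(\Lambda+\Delta)z$ lies in the range of $Y_1$, and $|v|\le\xi q$ by (9). Therefore

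$$q^2=v'\Lambda x-z'\Delta'\Lambda x\le\xi q|P_{Y_1}\Lambda x|+\|P_\Lambda\Delta\|\,|z||\Lambda x|.$$

Using (9) and (10), we obtain, for all $x$,

$$q^2\le\xi\big(|P_U\Lambda x|^2+|x|^2\big). \tag{12}$$

*Step 3: separation.* Split $x=(x_f,x_g)$ so that $\Lambda x=bx_f+\tilde cx_g$. We show that

$$|\tilde cx_g|^2\lesssim p\big\{\rho_l^2(q^2+|x|^2)+|x_g|^2\big\}. \tag{13}$$

Start from $|\tilde cx_g|^2\le2|\Lambda x|^2+2\kappa p|x_f|^2$. If $\rho_l=1$, then (13) follows from (11) and $\lambda\le p$.

If $\rho_l<1$, then $s>1$, and Assumption 2 gives $|\Lambda x|^2\ge|(I-P_c)bx_f|^2\ge s|x_f|^2$. Hence $|\tilde cx_g|^2\lesssim(p/s)|\Lambda x|^2$. By (11),

$$|\Lambda x|^2\le q^2+\sqrt\lambda\,q\Big(\frac{|\Lambda x|}{\sqrt s}+|x_g|\Big)\le\Big(1+\frac\lambda s\Big)q^2+\frac{|\Lambda x|^2}2+\frac{s|x_g|^2}2.$$

Rearranging proves (13).

*Step 4: the hedge.* Put

$$T=[0,\tilde c],\qquad V=\operatorname{diag}(I_K,\rho_l^2I_{K'}),\qquad G=\Lambda'P_U\Lambda+V^{-1}.$$

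Inequalities (12) and (13) imply $T'T\preceq\xi p\rho_l^2G$. Take $M^\circ=TG^{-1}\Lambda'P_U$. Then

$$[-M^\circ b,\ (I-M^\circ)\tilde c]=T-M^\circ\Lambda=TG^{-1}V^{-1},$$

and consequently

$$\|M^\circ\|_F^2+\|M^\circ b\|_F^2+\rho_l^2\|(I-M^\circ)\tilde c\|_F^2=\operatorname{tr}(TG^{-1}T')\le\xi p\rho_l^2.$$

This bounds $\tau(M^\circ)$ as required. It also bounds $\nu(M^\circ)$, since $C_{k_0}\asymp\Lambda\Lambda'+I$ and $\|b\|_F^2\le\kappa p$. ∎

### A.3 The upper bound for $\Sigma$

All matrices $M$ in this subsection have the form $HU'$.

*Step 1: comparison of $\hat\nu$ and $\nu$.* Let $\bar C$ be the average of the conditional covariance matrices of the columns of $Y_3$. Then $\bar C\asymp C_{k_0}$. The difference $Y_3Y_3'/N_*-\bar C$ is an average of martingale differences. It satisfies the hypothesis of Lemma A.2 with $\mathcal G=\mathcal G_{a_1}$, $V=C_{k_0}$ and $\epsilon\asymp m^{-1/2}$. The trace bound gives

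$$\hat\nu(M)\asymp\nu(M)\quad\text{for all }M, \tag{14}$$

outside an event of probability $O(1/m)$. There are $O(\log m)$ blocks, so we discard these events.

*Step 2: comparison of $\hat\tau$ and $\tau$.* Split $Z=Z^*+Z^u$ into signal and noise. We first show that

$$\xi^{-1}\tau(M)\le p^{-1/2}\|MZ^*\|_F\le\xi\tau(M)\quad\text{for all }M. \tag{15}$$

We need a small-ball bound, which we prove by a standard barrier argument; see Armstrong and Zeitouni (2016) for related estimates. Let $m_t$ be a continuous martingale starting from zero, with $d[m]_t=v_tw_t^2dt$. Assume that $v_t\in[1/\kappa,\kappa]$ and that $w$ is nonrandom with $\int_0^1w^2=1$. Put

$$T_t=\epsilon^2+\int_t^1w^2,\qquad f(t,x)=T_t^{-1/(2\kappa^2)}\exp\{-x^2/(2\kappa T_t)\}.$$

By Itô's formula, the drift of $f(t,m_t)$ is

$$w_t^2f(t,m_t)\Big\{\frac{1/\kappa-v_t}{2\kappa T_t}+\frac{(v_t/\kappa-1)m_t^2}{2\kappa T_t^2}\Big\}\le0.$$

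Thus $\mathbb Ef(1,m_1)\le1$, which gives

$$\mathbb P(|m_1|\le\epsilon)\le2\epsilon^{1/\kappa^2}. \tag{16}$$

Choose a basis $\tilde U$ of the range of $U$ with $\tilde U'\bar\Sigma\tilde U=I_{d'}$. For $M=H\tilde U'$ we have $\sqrt p\,\tau(M)=\|H\|_F$. Let $G$ consist of the first $d'$ columns of $\tilde U'Z^*$. Then $|\det G|$ is the product of the distances from each column to the span of the earlier ones.

Each such distance is at least the absolute inner product of the column with a unit vector orthogonal to the earlier columns. That vector can be chosen before the column's window begins, so (16) applies conditionally. Hence $1/|\det G|$ is tame. The norm $\|\tilde U'Z^*\|_F$ has bounded second moment, so $\|G^{-1}\|\le\|G\|^{d'-1}/|\det G|$ is tame too. This proves (15).

For the noise, choose instead a basis with $\tilde U'\bar\Psi\tilde U=I$. Then $\mathbb E\|\tilde U'Z^u\|_F^2\lesssim1/n$, and so $\|MZ^u\|_F\le\xi n^{-1/2}\|M\bar\Psi^{1/2}\|_F$. Writing $M=I-(I-M)$ and using (8),

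$$\|M\bar\Psi^{1/2}\|_F\lesssim\sqrt{\frac pn}\,\big(k_1+k_0\nu(M)^{1/2}\big)\lesssim\sqrt{\frac pn}\,\big(k_1+k_0\nu(M)^2\big). \tag{17}$$

Together with (15) and $k_1^2\lesssim n$, this yields

$$k_1\hat\tau(M)\le\xi\big\{k_1\tau(M)+1+k_0\nu(M)^2/k_1\big\}. \tag{18}$$

The same inequality holds with $\tau$ and $\hat\tau$ interchanged.

*Step 3: the estimated hedge.* Let $\zeta=k_0+k_1\rho_l\le2k_1$. By Lemma A.3, (14) and (18), the criterion (4) is at most $\xi\zeta$ at $M^\circ$, and hence at $\hat M$. Applying (14), the reverse of (18), and (17), we find

$$\hat\zeta\le\xi\zeta,\qquad k_0\nu(\hat M)^2\le\xi\zeta,\qquad k_1\tau(\hat M)\le\xi\hat\zeta,\qquad \|\hat M\bar\Psi^{1/2}\|_F\le\xi k_1\sqrt{p/n}.$$

Put $t=k_1^2/k^*$. The definition of $k^*$ gives $t\le\hat\zeta$. If $k^*>k_1$, it also gives $\hat\zeta<2t$. If $k^*=k_1$, then $\hat\zeta\le\xi\zeta\le\xi t$. In both cases $\tau(\hat M)\le\xi k_1/k^*$, so

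$$\|\hat MC_{k^*}^{1/2}\|_F\le\xi\sqrt p\,k_1/k^*,\qquad \|C_{k^*}^{1/2}\|_F\lesssim\sqrt p.$$

*Step 4: the error.* Dropping the block index, (5) gives

$$\hat\Sigma_l-\Sigma_l=(I-\hat M)\mathcal E_{k_0}(I-\hat M)'+\hat M\mathcal E_{k^*}+\mathcal E_{k^*}\hat M'-\hat M\mathcal E_{k^*}\hat M'.$$

For each nonrandom $k$, let $\xi^{(k)}$ be the variable that Lemmas A.1 and A.2 supply for $\mathcal E_k$. Step 3 yields

$$\|\hat\Sigma_l-\Sigma_l\|_F\le\xi p\sqrt{h/n}\,\big(\sqrt\zeta+\xi^{(k^*)}\sqrt t\big).$$

It remains to handle the random index. For $k\in\{k_1,2k_1,4k_1,\dots\}$, put $v_k=k_1^2/(k\zeta)$. Then

$$\xi^{(k^*)}\sqrt{t/\zeta}\le(1+t/\zeta)\sum_k\xi^{(k)}\frac{\sqrt{v_k}}{1+v_k}.$$

The $v_k$ form a nonrandom geometric sequence with ratio $1/2$, so the sum has bounded $L^2$ norm. Also $t/\zeta\le\xi$. Since $\rho_l\lesssim\rho h^{-1/2}$, we conclude that

$$\|\hat\Sigma_l-\Sigma_l\|_F\le\xi p\sqrt{h\zeta/n}\le\xi h^{1/4}R_1.$$

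This is the first part of Lemma 3.1.

The omitted interval $[0,a_{\bar l}/n]$ has length $O(m^{-1/2})$. Its covariation has Frobenius norm $O(pm^{-1/2})=O(R_1)$. Summing over blocks with (7) proves the upper bound of Theorem 3.1. ∎

### A.4 The upper bound for $\Sigma^{-1}$

Assumption 3 is now in force. Write $\epsilon_1^2=k_1/n$, so that $\epsilon_1^4\lesssim1/n$. Note that $|e_i|_{k_1}\lesssim1$ for every $i$.

*Step 1: off-diagonal fits.* Let $A_1,A_2\in\mathcal L$ and $G=A_1-A_2$. Then

$$G=P_{A_1}G+(I-P_{A_1})GP_{A_2}. \tag{19}$$

The diagonal entries of both projections are at most $\kappa^4/p$. Hence $\|\operatorname{diag}G\|_F\le2\kappa^2p^{-1/2}\|G\|_F$. The same holds for $A_1,A_2\in h_l\mathcal L$.

The off-diagonal error of a least-squares fit is at most twice that of its input. For large $p$, it follows that

$$\|\check L-L\|_F\le3\|\hat\Sigma-\Sigma\|_F,\qquad \|\tilde L_l-L_l\|_F\le3\|\mathcal E_{k_1,l}\|_F\le\xi p\sqrt h\,\epsilon_1. \tag{20}$$

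The bound on $\operatorname{diag}G$ and Lemma A.1 then give $\|\tilde D_1-D_1\|_F\le\xi\sqrt p\,\epsilon_1$.

*Step 2: the loadings.* Put $B=p^{-1/2}L_1W$. Then

$$\hat B-B=p^{-1/2}\mathcal E_{k_1,1}W+p^{-1/2}(D_1-\tilde D_1)W, \tag{21}$$

so $\|\hat B-B\|\le\xi\sqrt p\,\epsilon_1$.

The nonzero eigenvalues of $L_2$ and $\tilde L_2$ are of order $p$, and the difference of these matrices has norm $o_p(p)$. Hence they have the same rank with probability tending to one, and $\|(I-WW')P_b\|=o_p(1)$. After discarding one more event, we may assume that $B$ has the same range as $b$, and that $B$ and $\hat B$ have $K$ columns and all singular values of order $\sqrt p$.

With $+$ denoting the Moore–Penrose inverse, put $\Theta=B^+L_lB^{+\prime}$ and $\hat\Theta=\hat B^+\tilde L_l\hat B^{+\prime}$. Then $L_l=B\Theta B'$ and $\hat L_l=\hat B\hat\Theta\hat B'$. Since $\|\hat B^+-B^+\|\lesssim\|\hat B-B\|/p$, (20) gives

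$$\|\hat\Theta\|\lesssim h,\qquad \|\hat\Theta-\Theta\|\le\xi\sqrt h\,\epsilon_1. \tag{22}$$

*Step 3: blocks with $p>N$.* Put $\chi_i=|e_i'Q\Lambda|^2+(P_U)_{ii}$, which is $\mathcal G_{a_l}$-measurable. Because $D_l$ is diagonal,

$$|(Q\Sigma_lQ-D_l)_{ii}|\lesssim h\chi_i.$$

If $\chi_i\le1$, then $|Qe_i|_{k_0}\lesssim1$. Lemma A.1 then bounds the conditional mean squared error of $(\hat D_l)_{ii}$ by a constant times $h/m+h^2\chi_i$. If $\chi_i>1$, the truncation gives the same bound.

By Lemma A.3, $\sum_i\chi_i\le\xi p/N$. The conditional Markov inequality now gives $\|\hat D_l-D_l\|_F^2\le\xi hp/m\le\xi hR_2^2$.

*Step 4: blocks with $p\le N$.* We have $|J|\le4d$. With $\circ$ denoting the entrywise product,

$$Q\circ Q=I-2\operatorname{diag}(P_U)+P_U\circ P_U,\qquad \|Q\circ Q\|\le1.$$

The matrix of the system (6) is block triangular. Its diagonal blocks are the identity on $J$ and $(Q\circ Q)_{J^cJ^c}\succeq I/2$. Its inverse is therefore bounded, and

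$$\|\hat D_l-D_l\|_F^2\lesssim\sum_i(t_i'\mathcal E_{k(i),l}t_i)^2+\sum_i\{t_i'(\hat L_l-L_l)t_i\}^2. \tag{23}$$

The variable $\chi=1+\|Q\Lambda\|_F^2$, the set $J$ and the vectors $t_i$ are $\mathcal G_{a_l}$-measurable. By Lemma A.3, $\chi\le\xi$. Moreover,

$$|t_i|_{k_1}^2\le|t_i|_{k(i)}^2\lesssim\chi,\qquad \sum_i|t_i'b|^2\lesssim\chi,\qquad \sum_it_it_i'\preceq2I.$$

By Lemma A.1, the first sum in (23) is at most $\xi h(pk_0+k_1)/n\le\xi hR_2^2$.

For the second sum, put $\delta_i=|t_i'(\hat B-B)|$ and consider the two terms of (21). The matrix $W$ and the $t_i$ are $\mathcal G_{a_1}$-measurable, and each column $w$ of $W$ has $|w|_{k_1}^2\lesssim p$. So the first term contributes to $\delta_i$ a variable with conditional $L^4$ norm $O(\chi^{1/2}\epsilon_1)$. The contributions of the second term have sum of squares at most $2\|\tilde D_1-D_1\|_F^2/p\le\xi\epsilon_1^2$. Hence

$$\sum_i|t_i'b|^2\delta_i^2\le\xi\epsilon_1^2,\qquad \sum_i\delta_i^4\le\xi p\epsilon_1^4\le\xi p/n.$$

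Since $|t_i'B|\lesssim|t_i'b|$, (22) gives

$$|t_i'(\hat L_l-L_l)t_i|\le\xi\big\{h\delta_i(|t_i'b|+\delta_i)+\sqrt h\,\epsilon_1|t_i'b|^2\big\}.$$

The second sum in (23) is thus at most $\xi h(\epsilon_1^2+p/n)\le\xi hR_2^2$. This completes the proof of Lemma 3.1.

*Step 5: inversion.* The omitted initial interval contributes $O(\sqrt{p/m})$ to $D$ in Frobenius norm, and truncation does not increase the error. By (7) and (20),

$$\|\check D-D\|_F=O_p(R_2),\qquad \|\check L-L\|_F=O_p(R_1).$$

Since $p^{-1/2}\le\rho\le1$, we have $R_1/p\le R_2\le R_1$. This proves the bound for $\check\Sigma$.

Both $\Sigma^{-1}$ and $\check\Sigma^{-1}$ have norm at most $\kappa$. From $\Sigma^{-1}P_L=(I-\Sigma^{-1}D)L^+$ we get $\|\Sigma^{-1}P_L\|\lesssim1/p$. In the same way, $\|\check\Sigma^{-1}P_{\check L}\|\lesssim1/p$. Apply (19) to $\check L-L$ in the identity $\Sigma^{-1}-\check\Sigma^{-1}=\check\Sigma^{-1}(\check\Sigma-\Sigma)\Sigma^{-1}$. This gives

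$$\|\check\Sigma^{-1}-\Sigma^{-1}\|_F\lesssim\|\check D-D\|_F+p^{-1}\|\check L-L\|_F=O_p(R_2).\qquad∎$$

### A.5 The lower bounds

Take $K=K'=1$ and $X_0^*=0$. Let $F$ be a standard Brownian motion and $E$ an independent Brownian motion with diagonal covariance $D$. Let $g_j\sim N(0,1)$ and $\eta_j\sim N(0,\omega^2I)$. In each family below $c$ is fixed, so $X_0$ carries no information. We write $\mathbf 1$ for the vector of ones, and $\epsilon>0$ for a sufficiently small constant.

We diagonalize in time, as in Gloter and Jacod (2001) and Tao, Wang, and Zhou (2013). The matrix $(\min(i,j)/n)_{i,j\le n}$ has eigenvalues $1/\mu_j$, where

$$\mu_j=4n\sin^2\frac{(2j-1)\pi}{4n+2}\asymp\frac{j^2}n.$$

The data are therefore equivalent to the independent vectors

$$x_j=bf_j+\sqrt{\mu_j}\,c\tilde g_j+(D+\mu_j\omega^2I)^{1/2}\varepsilon_j,\qquad j=1,\dots,n,$$

where $f_j$, $\tilde g_j$ and $\varepsilon_j$ are independent and standard normal. With $v_j=1+\mu_j\omega^2$, we have $\sum_j1/v_j\lesssim m$.

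For $V_0,V_1\succeq I$, the Kullback–Leibler divergence is bounded by its symmetrized version, which gives

$$\mathrm{KL}\big(N(0,V_0),N(0,V_1)\big)\le\tfrac12\operatorname{tr}\{(V_0-V_1)(V_1^{-1}-V_0^{-1})\}\le\tfrac12\|V_0-V_1\|_F^2. \tag{24}$$

We use two standard facts from Tsybakov (2009, Theorems 2.2 and 2.5, Lemma 2.9).

- If two laws have divergence at most $1/8$, every test errs with probability at least $3/8$ under one of them.
- For $p\ge8$, there is a subset of $\{0,1\}^p$ that contains $0$ and at least $2^{p/8}$ further points, with pairwise Hamming distances at least $p/8$. Suppose that laws indexed by this set have divergence at most $p(\log2)/128$ from the law at $0$. Then, for large $p$, every estimator of the index errs with probability at least $1/4$ under one of them.

It suffices to obtain the larger of the two terms in each of $R_1^2$ and $R_2^2$.

*(a) The term $p^2/m$ in $R_1^2$.* Take $c=0$, $D=I$ and $b=\mathbf 1+\delta\vartheta$, with $\vartheta$ in the subset above and $\delta=\epsilon/\sqrt m$. Revealing $(f_j)$ bounds the divergences by $\delta^2p\sum_j1/v_j\lesssim\epsilon^2p$. For two distinct loadings,

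$$\|bb'-\tilde b\tilde b'\|_F^2\ge\tfrac12|b-\tilde b|^2|b+\tilde b|^2\ge p^2\delta^2/4.$$

*(b) The term $p/m$ in $R_2^2$.* Take $c=0$, $b=\mathbf 1$ and $D=I+\delta\operatorname{diag}(\vartheta)$, with the same $\delta$. Revealing $(f_j)$ and using (24) again bounds the divergences by $O(\epsilon^2p)$.

Two of the precision matrices differ by a diagonal matrix plus a matrix of rank at most two. The diagonal matrix has at least $p/8$ entries of absolute value at least $\delta/2$. By the Eckart–Young theorem, the squared distance is at least $(p/8-2)\delta^2/4$.

*(c) The term $\gamma/\sqrt n$ in $R_2^2$.* For $\gamma>0$, take $c=\gamma e_1$ and $b=(0,2,\dots,2)'$. Let $D_{11}\in\{1,1+\delta\}$, with the other diagonal entries equal to one. The first asset is independent of the others, and $(\Sigma^{-1})_{11}=1/D_{11}$. By (24), the divergence is at most

$$\delta^2\sum_j(1+\mu_j\gamma^2)^{-2}\lesssim\delta^2\sqrt n/\gamma.$$

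The choice $\delta^2=\epsilon^2\gamma/\sqrt n$ gives the bound. All models in (a)–(c) belong to $\mathcal P$ for every $s\le p$.

*(d) The term $p^2\gamma\rho/\sqrt n$ in $R_1^2$.* By (a), we may assume that $\gamma\rho/\sqrt n\ge1/m$. Take

$$D=I,\qquad c=\gamma\mathbf 1,\qquad b=\alpha\mathbf 1+\beta,\qquad \beta\perp\mathbf 1,$$

with $\alpha\in\{1,1+\delta\}$ and $\delta^2=\epsilon^2\gamma\rho/\sqrt n$. The model belongs to $\mathcal P$ whenever $|\beta|^2\ge s$ and $\max_i|\beta_i|\le2$.

If $s\ge p/m$ or $s=0$, fix such a vector with $|\beta|^2=s$. If $0<s<p/m$, draw $\beta$ from $N(0,(2s/p)I)$ on $\mathbf 1^\perp$, under both hypotheses. In this second case,

$$\frac1m\le\frac n{m^2}\le\rho^2\le\frac{2p}{ms^2},$$

so $s^2\le2p$. Hence $\mathbb P(\max_i|\beta_i|>2)\le2pe^{-p/s}\to0$. Also $\mathbb P(|\beta|^2<s)\to0$. The prior thus puts mass $1-o(1)$ on $\mathcal P$.

Let $j_0=\min(n,\lfloor\rho\sqrt n/\gamma\rfloor)$. We reveal the variables

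$$z_j=\alpha f_j\quad(j\le j_0),\qquad z_j=f_j\quad(j>j_0),$$

which can only increase the divergence. Given $z$, the averages $\bar x_j=\mathbf 1'x_j/p$ are independent of the projections of the $x_j$ onto $\mathbf 1^\perp$. By the chain rule, the divergence of the law at $\alpha=1$ from that at $\alpha=1+\delta$ is a sum of three terms.

First, the law of $z$ contributes $O(j_0\delta^2)$ by (24).

Second, given $z$, each $\bar x_j$ is normal, with the same variance under both hypotheses. This variance is at least $\mu_j\gamma^2$. The means agree for $j\le j_0$ and differ by $\delta z_j$ otherwise. The contribution is at most

$$\delta^2\gamma^{-2}\sum_{j_0<j\le n}\mu_j^{-1}\lesssim\delta^2\sqrt n/(\gamma\rho).$$

Third, divide the projection of $x_j$ by $\sqrt{v_j}$. In an orthonormal basis of $\mathbf 1^\perp$, these vectors form the matrix $\beta w_\alpha'$ plus independent standard normal entries. Here $w_\alpha=(f_j/\sqrt{v_j})_j$ is viewed as a function of $z$ and $\alpha$. It satisfies

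$$|w_1-w_{1+\delta}|^2\le\delta^2\sum_{j\le j_0}z_j^2,\qquad |w_\alpha|^2\le\sum_jz_j^2/v_j.$$

For fixed $\beta$, the contribution is at most $sj_0\delta^2$. For Gaussian $\beta$, the $p-1$ rows are independent with law $N(0,I+(2s/p)w_\alpha w_\alpha')$. By (24), the contribution is then at most a constant times

$$\frac{s^2}p\,\mathbb E\big[|w_1-w_{1+\delta}|^2(|w_1|+|w_{1+\delta}|)^2\big]\lesssim\frac{s^2m}p\,j_0\delta^2.$$

Since $\rho^{-2}=\max\{1,s^2/(s+p/m)\}$, the first and third terms are $O(j_0\delta^2/\rho^2)$ in either case. The total divergence is therefore

$$O\big(\delta^2\sqrt n/(\gamma\rho)\big)=O(\epsilon^2).$$

Finally, $\mathbf 1'\Sigma\mathbf 1/p^2=\alpha^2+1/p$ does not depend on $\beta$, and its two values differ by at least $2\delta$. An estimator with Frobenius error below $p\delta$ thus identifies $\alpha$. The two-point bound, less the $o(1)$ prior mass outside $\mathcal P$, completes the proofs of Theorems 3.1 and 3.2. ∎

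### A.6 Proof of Proposition 3.1

Fix nonrandom $k_0\le k_1$ that satisfy (3), and put $V=\sum_jr_jr_j'$. The martingale argument of Lemma A.1, with residue classes modulo two, gives

$$\|x'(V-\Sigma-2n\Psi)z\|_{L^2}\lesssim n^{-1/2}(x'C_1x)^{1/2}(z'C_1z)^{1/2}.$$

We have $\operatorname{tr}C_1\lesssim pk_1^2$, and the added assumptions give $\operatorname{tr}(\Sigma+2n\Psi)\asymp pk_1^2$. Hence $\operatorname{tr}V\asymp pk_1^2$ with probability tending to one.

Let $V^0$ be the same matrix computed from $E$ and $\eta$ alone. The same bound with $b=c=0$ shows that $\operatorname{tr}V^0\asymp pk_0^2$ with probability tending to one, and that

$$\|V^0\|\le Ck_0^2+O_p(pk_0^2/\sqrt n)=o_p(pk_0^2).$$

The two matrices of returns differ by a matrix of rank at most $d$. Weyl's inequalities for singular values give

$$\operatorname{tr}V^0-2d\|V^0\|\le\sum_{i>d}\lambda_i\le\operatorname{tr}V^0.$$

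Thus, with probability tending to one, $(\hat k_0,\hat k_1)$ lies in a nonrandom set of boundedly many pairs, all of which satisfy (3) with common constants. A union bound over this set proves the proposition. ∎
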